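\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\aA}{{\mathcal A}}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\dd}{\,\textup{d}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diver}{div}

\theoremstyle{plain}
\newtheorem*{mtheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
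\numberwithin{equation}{section}

\begin{document}

\title{Approximate controllability of dissipative parabolic PDEs by finite-dimensional forces:\\ a threshold at cubic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a semilinear heat equation on a closed manifold, driven by an additive control with values in a finite-dimensional space that contains the constants. The nonlinearity $f$ is dissipative, asymptotically odd, and of regular growth of some order $p>2$. On the flat torus of any dimension $d\ge2$, we construct a space of smooth controls for which the equation is approximately controllable if and only if $\int^\infty y^2\dd y/f(y)=\infty$. Thus the same forces control the cubic equation and fail to control the quintic one. When the manifold and the control space are real-analytic, we give a necessary and sufficient condition for approximate controllability. It is the density in $L^2$ of the algebra generated by the controls under the Laplacian if the integral diverges, and under scalar products of gradients if it converges.
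\end{abstract}

\tableofcontents

\setcounter{section}{-1}

\section{Introduction}

Let $M$ be a closed connected Riemannian manifold of dimension $d\ge1$, for instance the flat torus $\T^d=\R^d/2\pi\Z^d$. This paper deals with the equation
\begin{equation}\label{0.1}
\p_tu-\nu\Delta u+f(u)=h(t,x)+\eta(t,x),\qquad (t,x)\in(0,T)\times M.
\end{equation}
Here $\nu>0$, the function $h\in C^\infty([0,T]\times M)$ is given, and the control $\eta$ takes values in a finite-dimensional space $\HH\subset C^\infty(M)$. We assume throughout that $1\in\HH$ and that $f$ satisfies the following condition.

\begin{itemize}
\item[(F)] $f=f_0+g$, where $f_0,g\in C^\infty(\R)$ and $g$ is bounded. The function $f_0(y)/y^3$ is positive and monotone for large $y>0$, and there is a real number $p>2$ such that
$$
\frac{yf_0'(y)}{f_0(y)}\to p,\qquad \frac{f_0(-y)}{f_0(y)}\to-1\qquad\text{as }|y|\to\infty .
$$
\end{itemize}
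For example, $f_0$ may be a polynomial of odd degree $p\ge3$ with positive leading coefficient, or $y^3\log^\alpha(2+y^2)$ with $\alpha\in\R$.

Fix an integer $s>d/2$. Eq.~\eqref{0.1} is called {\it approximately controllable} by $\HH$-valued control if, for every initial state in $H^s(M)$, the states $u(T)$ produced by the controls $\eta\in L^2([0,T],\HH)$ are dense in $H^s(M)$.

Nersesyan~\cite{Ner21} proved this property on $\T^d$, for polynomial nonlinearities and certain bounded perturbations of them, when $\HH$ is {\it saturating}. Roughly speaking, this means that iterated powers of elements of $\HH$ generate a dense subspace. If $\HH$ is spanned by the sines and cosines with frequencies in a finite symmetric set containing the origin, saturation holds exactly when that set generates $\Z^d$. For such spaces, with $f$ polynomial and $h=0$, he showed that the condition is also necessary, and he stressed that it does not depend on $f$. It is natural to ask whether a necessary and sufficient condition independent of $f$ exists for general control spaces. We show that it does not, and in the analytic case we determine the dependence on $f$ within the class (F).

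Write $\Gamma(a,b)=\langle\nabla a,\nabla b\rangle$. Among the subalgebras of $C^\infty(M)$ containing~$\HH$, let $\GG(\HH)$ be the smallest one closed under $\Gamma$, and $\LL(\HH)$ the smallest one closed under $\Delta$. Since $2\Gamma(a,b)=\Delta(ab)-a\Delta b-b\Delta a$, the second algebra is also closed under $\Gamma$ and contains the first. Consider the condition
\begin{equation}\label{0.2}
\int^{+\infty}\frac{y^2}{f(y)}\dd y=+\infty .
\end{equation}

\begin{mtheorem}
The following assertions hold for $f$ satisfying {\rm(F)} and for arbitrary $\nu,T,h,s$ as above.
\begin{itemize}
\item[a)] Let $M$, its metric, and the elements of $\HH\ni1$ be real-analytic. If \eqref{0.2} holds, then Eq.~\eqref{0.1} is approximately controllable by $\HH$-valued control if and only if $\LL(\HH)$ is dense in $L^2(M)$. If \eqref{0.2} fails, then it is approximately controllable if and only if $\GG(\HH)$ is dense in $L^2(M)$.
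\item[b)] On the flat torus $\T^d$, $d\ge2$, there is a finite-dimensional space $\HH\ni1$ of smooth functions, independent of $f,\nu,T,h,s$, such that Eq.~\eqref{0.1} is approximately controllable by $\HH$-valued control if and only if \eqref{0.2} holds.
\end{itemize}
\end{mtheorem}

The space in b) controls the Allen--Cahn equation, $f(u)=u^3-u$, in any time. It does not control the equation with $f(u)=u^5$, however long the time. For $f(u)=u^3\log^\alpha(2+u^2)$, it gives controllability exactly when $\alpha\le1$. This space is not saturating, so saturation is not necessary for controllability. The same alternative holds for the three Fourier modes $1,\cos x_1,\sin x_1$ on $\T^d$, $d\ge2$, after a suitable arbitrarily small analytic change of the metric (Proposition~\ref{P:6.1}). In particular, the two criteria in a) are different.

The ``if'' statements in a) need no analyticity (Theorem~\ref{T:2.3}). Polynomials of even degree or with negative leading coefficient, which are allowed in~\cite{Ner21}, are not treated here.

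The saturation method for PDEs is due to Agrachev and Sarychev~\cite{AS05,AS06}; see also Shirikyan~\cite{Shi06}. The form used here, with large controls acting for a short time, goes back to Jurdjevic and Kupka~\cite{JK85} and was applied to parabolic equations by Glatt-Holtz, Herzog, and Mattingly~\cite{GHM18} and in~\cite{Ner21}. The closest later work is that of Buffe, Duca, and Parada~\cite{BDP26a}. For odd powers on a closed manifold, they prove controllability when $\HH$ is spanned by $1$ and the coordinates of an embedding of $M$. They also show that, for spaces containing $1$, the embedding condition characterises saturation in $C^\infty(M)$. That condition does not depend on the degree, and the spaces in our examples do not satisfy it.

Squared gradients are the saturating operation for {\it bilinear} controls~\cite{DN25,DPU24,BDP26b}. In our additive problem they arise by another mechanism. Algebras closed under $\Gamma$ or under $\Delta$ appear in the work of Mendes and Radeschi~\cite{MR16,MR19} on Riemannian foliations and submetries, where they are called transnormal and Laplacian algebras.

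Let us outline the proof. We study the space $\EE$ of smooth directions in which the state can be shifted in arbitrarily small time. The scaling argument of~\cite{Ner21} shows that $\EE$ is an algebra. If $b\in\EE$, a rapidly oscillating function of $b$ is damped at a rate proportional to $|\nabla b|^2$, and the nonlinearity records its lifetime. This shows that $\EE$ is closed under $\Gamma$.

The main point is whether $\Delta b\in\EE$. Suppose for simplicity that $\nu=1$ and $|\nabla b|=1$. Use the control to maintain a tall thin layer $\kappa(b)$ along a level set of~$b$. To leading order, the solution responds with a bounded correction $w(b)\Delta b$, where
$$
w''+\kappa'=f_0'(\kappa)\,w .
$$
The source $\kappa'$ competes with the damping $f_0'(\kappa)$. Under \eqref{0.2}, we find arbitrarily thin layers on whose two sides $w$ takes arbitrarily large prescribed values $\pm L$. Stacking such layers produces the direction $\Delta b$.

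When \eqref{0.2} fails, the damping wins for every control. We prove an a priori bound for the oscillation of $u$ along the fibres of any local Riemannian submersion through which the controls factor. The proof doubles the fibre variables and uses a barrier of Keller--Osserman type~\cite{Kel57,Oss57}. Bounds of that type are a well-known obstruction for localised controls (see, e.g.,~\cite{FZ00}). Here the controls act in the region considered, and the mean curvature of the fibres produces a term that the maximum principle does not handle. We absorb it with a test function in the spirit of Yamada and Watanabe~\cite{YW71}, whose construction uses the convergence of the integral in~\eqref{0.2}.

Section~\ref{S:1} collects preliminary facts. In Section~\ref{S:2}, we deduce part a) from three propositions, which are proved in Sections~\ref{S:3}--\ref{S:5}. The examples, including part b), are in Section~\ref{S:6}.

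\subsection*{Notation}

\noindent $J_T=[0,T]$, and $\|\cdot\|_\infty$ is the norm of $L^\infty(M)$.

\smallskip\noindent $v_n\wto v$ means that $(v_n)$ is bounded in $L^\infty(M)$ and converges to $v$ weakly in~$L^2(M)$.

\smallskip\noindent $\Reg(b)\subset\R$ is the open set of regular values of $b\in C^\infty(M)$.

\smallskip\noindent $F(y)=|y|^{p-1}y$. The letters $c,C,C_1,\dots$ denote positive constants.

\section{Well-posedness and stability}\label{S:1}

Rescaling time, we assume that $\nu=1$. We extend $h$ to a smooth compactly supported function on $\R\times M$.

Fix an even function $V\in C^\infty(\R)$, strictly increasing on $[0,\infty)$, such that $V(0)=0$ and $V(y)=pf_0(y)/y$ for large $y>0$. Integrating the first limit in (F), we find that, as $|y|\to\infty$ and locally uniformly in $\lambda>0$,
\begin{equation}\label{1.1}
\frac{V(\lambda y)}{V(y)}\to\lambda^{p-1},\qquad \frac{f_0'(y)}{V(y)}\to1,\qquad \frac{pf(y)}{yV(y)}\to1,\qquad \frac{V(y)}{|y|}\to\infty .
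\end{equation}
Condition \eqref{0.2} is equivalent to $\int_1^\infty y\dd y/V(y)=\infty$.

\begin{lemma}\label{L:1.1}
For any $R\ge1$ and $\e>0$ there is $C$ such that, for $|z|\le R$,
\begin{equation}\label{1.2}
|f(Ay+z)-f_0(A)F(y)|\le\e f_0(A)|y|+C
\end{equation}
whenever $A\ge C$ and $|y|\le R$, and
\begin{equation}\label{1.3}
|f(\lambda y+z)-f(\lambda y)-\lambda^{p-1}V(y)z|+|y|\le\e V(y)+C
\end{equation}
whenever $y\in\R$ and $R^{-1}\le\lambda\le R$. Moreover, if $y_1-y_2$ is large enough, then
\begin{equation}\label{1.4}
f(y_1)-f(y_2)\ge c\,(y_1-y_2)V(N),\qquad N=\max(|y_1|,|y_2|).
\end{equation}
\end{lemma}

\begin{proof}
Fix a small $\theta>0$. By \eqref{1.1}, $f(Ay+z)/f_0(A)\to F(y)$ as $A\to\infty$, uniformly for $\theta\le|y|\le R$ and $|z|\le R$. Let $|y|\le\theta$. Then $|F(y)|\le\theta^{p-1}|y|$. Using $|f(r)|\le C+|r|V(r)$ and distinguishing the cases $A|y|\le R$ and $A|y|>R$, we get
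$$
|f(Ay+z)|\le C+2A|y|\,V(2\theta A).
$$
As $AV(2\theta A)/f_0(A)\to p(2\theta)^{p-1}$, this gives \eqref{1.2}.

Inequality \eqref{1.3} follows from \eqref{1.1}, the mean value theorem for $f_0$, and the boundedness of $g$.

Finally, $[y_2,y_1]$ contains an interval of length $(y_1-y_2)/4$ on which $|y|\ge N/2$, and there $f_0'\ge cV(N)$. Since $f_0'$ is positive outside a bounded set and $g$ is bounded, \eqref{1.4} follows.
\end{proof}

We have $yf(y)\ge0$ for $|y|\ge C$, so the maximum principle gives
\begin{equation}\label{1.5}
\|u(t+\tau)\|_\infty\le\max(\|u(t)\|_\infty,C)+\int_t^{t+\tau}\|h+\eta\|_\infty\dd t'.
\end{equation}
By standard parabolic theory, any initial state in $C(M)$ gives rise to a unique global continuous solution, which is smooth in $x$ at later times. It is continuous with values in $H^s$ if the initial state is in $H^s$.

For a time-independent $\eta\in C^\infty(M)$, let $\RR_\tau(t,v,\eta)$ be the value at time $t+\tau$ of the solution equal to $v$ at time $t$. As $\tau\to0^+$, it tends to $v$ uniformly in $t$. The convergence is in $C(M)$, and in $C^\infty(M)$ if $v$ is smooth.

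\begin{proposition}\label{P:1.2}
Let $t_n\to t$, $\tau_n\to\tau>0$, and $v_n\wto v$, where $v_n,v\in C(M)$. Then $\RR_{\tau_n}(t_n,v_n,\eta)\to\RR_\tau(t,v,\eta)$ in $C^\infty(M)$.
\end{proposition}

\begin{proof}
The functions $u_n(r)=\RR_r(t_n,v_n,\eta)$ are uniformly bounded for $r\le2\tau$. By the Duhamel formula, $e_n(r)=\|u_n(r)-\RR_r(t,v,\eta)\|_{L^2}$ satisfies
$$
e_n(r)\le\|e^{r\Delta}(v_n-v)\|_{L^2}+C|t_n-t|+C\int_0^re_n(r')\dd r'.
$$
The first term on the right is bounded, and it tends to zero for $r>0$ because $e^{r\Delta}$ is compact. The Gronwall inequality and dominated convergence give $e_n(r)\to0$ for $r>0$. It remains to note that, by interior parabolic regularity, $(u_n)$ is bounded in $C^k([\tau/2,2\tau]\times M)$ for every $k$.
\end{proof}

Consider all the solutions with $u(t)=v$ and piecewise constant $\HH$-valued controls. Let $\aA(t,v)$ be the closure in $\R\times C(M)$ of the set of the corresponding pairs $(t',u(t'))$, $t'\ge t$.

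\begin{lemma}\label{L:1.3}
\begin{itemize}
\item[(i)] If $(t',v')\in\aA(t,v)$, then $\aA(t',v')\subset\aA(t,v)$.
\item[(ii)] If $(t_n,v_n)\in\aA(t,v)$, $t_n\to t'$, and $v_n\wto v'\in C(M)$, then $(t',v')\in\aA(t,v)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), approximate $(t',v')$ by pairs that are attained exactly. Continue from them with the time shifts of a given piecewise constant control, and apply Proposition~\ref{P:1.2} on each interval of constancy.

In (ii), the set $\aA(t,v)$ contains $(t_n+\tau,\RR_\tau(t_n,v_n,0))$ by (i). Let $n\to\infty$ and then $\tau\to0^+$.
\end{proof}

\begin{definition}
A function $\psi\in C(M)$ is {\it admissible} if $(t,v+\lambda\psi)\in\aA(t,v)$ for all $t,\lambda\in\R$ and $v\in C(M)$. We denote by $\EE$ the set of smooth admissible functions.
\end{definition}

By Lemma~\ref{L:1.3}, the admissible functions form a vector space, and a continuous $\wto$-limit of admissible functions is admissible.

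\begin{lemma}\label{L:1.5}
We have $\HH\subset\EE$. If $\eta\in\EE$, then $(t+\tau,\RR_\tau(t,v,\eta))\in\aA(t,v)$ for all $t$, $v$, and $\tau>0$.
\end{lemma}

\begin{proof}
If $\psi\in\HH$, then \eqref{1.5} and the Duhamel formula give $\RR_\delta(t,v,\psi/\delta)\to v+\psi$ uniformly as $\delta\to0^+$. Hence $\HH\subset\EE$.

Let $\eta\in\EE$. Alternate $n$ times the uncontrolled evolution for time $\tau/n$ with a shift by $\tau\eta/n$. By Lemma~\ref{L:1.3}, the resulting paths stay in $\aA(t,v)$, and by \eqref{1.5} they are uniformly bounded. They satisfy the Duhamel formula for $\RR_r(t,v,\eta)$ with $\int_0^re^{(r-r')\Delta}\eta\dd r'$ replaced by a Riemann sum. These sums converge uniformly on $J_\tau\times M$. By the Gronwall inequality, the paths converge uniformly to $\RR_r(t,v,\eta)$.
\end{proof}

\section{Main result}\label{S:2}

The positive part rests on the next two propositions, proved in Sections~\ref{S:3} and~\ref{S:4}. Recall that (F) and $1\in\HH$ are standing assumptions.

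\begin{proposition}\label{P:2.1}
The space $\EE$ is an algebra closed under $\Gamma$.
\end{proposition}

\begin{proposition}\label{P:2.2}
If \eqref{0.2} holds, then $\EE$ is closed under $\Delta$.
\end{proposition}

Once $\EE$ is known to be an algebra, the Weierstrass theorem gives
\begin{equation}\label{2.1}
\Phi(b)\in\EE\quad\text{for any $b\in\EE$ and $\Phi\in C^\infty(\R)$}.
\end{equation}

\begin{theorem}\label{T:2.3}
Let $M$ and $\HH$ be smooth. Assume that $\GG(\HH)$ is dense in $L^2$, or that \eqref{0.2} holds and $\LL(\HH)$ is dense in $L^2$. Then Eq.~\eqref{0.1} is approximately controllable by $\HH$-valued control.
\end{theorem}

\begin{proof}
By the two propositions, $\EE$ is dense in $L^2$. Given $\psi\in C(M)$, take $b_n\in\EE$ converging to $\psi$ in $L^2$, and a bounded smooth Lipschitz function $\Phi$ equal to the identity on the range of $\psi$. Then $\Phi(b_n)\wto\psi$, so $\psi$ is admissible. It follows that $\aA(0,u_0)=[0,\infty)\times C(M)$ for any $u_0\in H^s$.

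It is enough to approximate a smooth target $u_1$. For small $\tau>0$, the function $\RR_\tau(T-\tau,u_1,0)$ is as close to $u_1$ in $H^s$ as we wish. Take pairs $(t_n,v_n)\to(T-\tau,u_1)$ that are attained exactly from $(0,u_0)$, and set the control to zero on $[t_n,T]$. By Proposition~\ref{P:1.2}, the states at time $T$ converge to $\RR_\tau(T-\tau,u_1,0)$ in $H^s$.
\end{proof}

We turn to the negative part.

\begin{definition}\label{D:2.4}
A {\it local factorisation} of $\HH$ is a smooth non-injective submersion $\pi=(\pi_1,\dots,\pi_r):U\to\R^r$, where $U\subset M$ is open and $0\le r\le d$, such that the elements of $\HH$ and all the functions $\Gamma(\pi_i,\pi_j)$ are constant on each fibre of $\pi$. Neither $U$ nor the fibres need be connected.
\end{definition}

\begin{proposition}\label{P:2.5}
Let $\HH$ have a local factorisation $\pi$. Assume that \eqref{0.2} fails, or that all the functions $\Delta\pi_i$ are constant on the fibres of $\pi$. Then, for any $u_0\in C(M)$, there is a non-empty open subset of $L^2$ that is not visited by any solution with $u(0)=u_0$ and $\eta\in L^2(J_T,\HH)$. This set depends on $T$ and $h$ only through a bound for $\sup|h|$.
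\end{proposition}

The proof is given in Section~\ref{S:5}. In the analytic case, factorisations are provided by the following lemma.

\begin{lemma}\label{L:2.6}
Let $M$ and its metric be real-analytic, and let $\BB\ni1$ be an algebra of real-analytic functions that is closed under $\Gamma$ and is not dense in $L^2$. Then there is a non-injective submersion $\pi:U\to\R^r$, with components in $\BB$, such that every element of $\BB$ is constant on the fibres of $\pi$.
\end{lemma}

\begin{proof}
Let $r$ be the largest integer for which there are $\pi_1,\dots,\pi_r\in\BB$ with $G:=\det(\Gamma(\pi_i,\pi_j))\not\equiv0$. If $r=0$, put $G=1$. Then $G\in\BB$, and $\Omega=\{G\ne0\}$ has full measure by analyticity.

If $\BB$ separated the points of $\Omega$, so would the algebra $G\BB$. By the Stone--Weierstrass theorem, $G\BB$ would be dense in $C_0(\Omega)$, and hence in $L^2$. Therefore there are distinct points $x^1,x^2\in\Omega$ with $a(x^1)=a(x^2)$ for all $a\in\BB$.

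Choose disjoint analytic charts $U_i\subset\Omega$ around $x^i$, $i=1,2$, in which $\pi$ is the projection of a product of two balls onto the first factor. We take this factor to be the same ball $D$, centred at $\pi(x^1)$, in both charts. By the maximality of $r$, the differential of any $a\in\BB$ is a combination of the $\textup{d}\pi_j$ at each point of $\Omega$. Thus $a=\alpha_i\circ\pi$ on $U_i$, with $\alpha_i$ analytic on $D$.

If $(m_{jk})$ is the inverse of the matrix $(\Gamma(\pi_j,\pi_k))$, then
$$
(\p_j\alpha_i)\circ\pi=\sum_km_{jk}\,\Gamma(\pi_k,a)\quad\text{on }U_i.
$$
The operator on the right preserves the set $\{b/G^n:b\in\BB,\ n\ge0\}$, whose elements take equal values at $x^1$ and $x^2$. Iterating the formula, we see that $\alpha_1$ and $\alpha_2$ have the same Taylor series at the centre of $D$. So $\alpha_1=\alpha_2$, and we take $U=U_1\cup U_2$.
\end{proof}

\begin{proof}[Proof of part a) of the Main Theorem]
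Let $\BB=\LL(\HH)$ if \eqref{0.2} holds, and $\BB=\GG(\HH)$ otherwise. If $\BB$ is dense in $L^2$, apply Theorem~\ref{T:2.3}. If it is not, Lemma~\ref{L:2.6} gives a local factorisation $\pi$ of $\HH$. When \eqref{0.2} holds, the functions $\Delta\pi_i$ belong to $\BB$, so they are constant on the fibres. In both cases Proposition~\ref{P:2.5} applies. Since any non-empty open subset of $L^2$ contains a ball of $H^s$, the equation is not approximately controllable.
\end{proof}

\section{Proof of Proposition~\ref{P:2.1}}\label{S:3}

{\it Step~1.~Large initial data.} Let $A\to+\infty$ and $K=f_0(A)^{1/2}$. By \eqref{1.1}, $A/K\to0$. Suppose that $\delta>0$ and $W\in C^\infty(J_\delta\times M)$ depend on $A$ in such a way that $\delta\to0$ and
\begin{equation}\label{3.1}
|W|\le CA,\qquad\int_0^\delta\|W\|_\infty\dd\tau\le\frac{CA}{K^2},\qquad\int_0^\delta\|\p_\tau W-\Delta W\|_\infty\dd\tau\to0 .
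\end{equation}
Fix $t$ and $v\in C(M)$, and set $z(\tau)=\RR_\tau(t,v+W(0),0)-W(\tau)$. We claim that
\begin{equation}\label{3.2}
z(\delta)+K^2\int_0^\delta F(W/A)\dd\tau\wto v .
\end{equation}

Indeed, $z(0)=v$ and $\p_\tau z-\Delta z=-K^2F(W/A)+e$, where
$$
e=h-(\p_\tau W-\Delta W)-\big(f(W+z)-K^2F(W/A)\big).
$$
By \eqref{3.1}, $K^2\int_0^\delta\|F(W/A)\|_\infty\dd\tau\le C_1$. On the maximal subinterval of $J_\delta$ starting at $0$ on which $\|z\|_\infty\le\|v\|_\infty+C_1+1$, the integral of $\|e\|_\infty$ is at most $C\e+C_\e\delta+o(1)$ for every $\e>0$, by \eqref{1.2} and \eqref{3.1}. This integral therefore tends to zero. By the Duhamel formula, the subinterval is all of $J_\delta$ for large $A$, and
$$
z(\delta)=e^{\delta\Delta}v-K^2\int_0^\delta e^{(\delta-\tau)\Delta}F(W/A)\dd\tau+o(1)\quad\text{in }C(M).
$$
Pairing this with a smooth function and moving the semigroup onto that function, we obtain \eqref{3.2}.

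\medskip
{\it Step~2.~Products.} This step is the argument of~\cite{Ner21}. For $\zeta\in\EE$, take $W=A\zeta$ and $\delta=K^{-2}$. Shifting by $A\zeta$, evolving without control, and shifting back, we see that $(t+\delta,z(\delta))\in\aA(t,v)$. By \eqref{3.2} and Lemma~\ref{L:1.3}, $(t,v-F(\zeta))\in\aA(t,v)$. As $F(\lambda\zeta)=F(\lambda)F(\zeta)$ and $F(\R)=\R$, the function $F(\zeta)$ is admissible.

Since $1\in\EE$ and
$$
\lambda^{-2}\big(F(1+\lambda\zeta)-1-p\lambda\zeta\big)\to\tfrac12p(p-1)\zeta^2\quad\text{uniformly as }\lambda\to0,
$$
we get $\zeta^2\in\EE$. Thus $\EE$ is an algebra, and \eqref{2.1} holds.

\medskip
{\it Step~3.~Oscillating data.} Define
$$
S(r,\theta)=e^{-r}\cos\theta+\mu e^{-4r}\cos2\theta,\qquad Q(\theta)=\int_0^\infty F(S(r,\theta))\dd r,
$$
and let $\bar Q$ be the mean value of $Q$. Its derivative in $\mu$ at $\mu=0$ is a positive multiple of
$$
\int_0^{2\pi}|\cos\theta|^{p-1}\cos2\theta\dd\theta=\frac12\int_0^{2\pi}\big(|\cos\theta|^{p-1}-|\sin\theta|^{p-1}\big)\cos2\theta\dd\theta>0 .
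$$
So we can fix $\mu$ with $\bar Q\ne0$.

Let $b\in\EE$, $\gamma=|\nabla b|^2$, and $\chi\in C_c^\infty(\Reg(b))$. Then $\gamma\ge\gamma_0>0$ on the support of $\chi(b)$. Take
$$
W(\tau)=A\,\chi(b)\,S(K^2\gamma\tau,Kb),\qquad\delta=K^{-1}.
$$
The function $W/A$ is a linear combination of the real parts of $\alpha_je^{ijKb}$, $j=1,2$, where $\alpha_j=\chi(b)e^{-j^2K^2\gamma\tau}$. We have $\|\alpha_j(\tau)\|_{C^2}\le Ce^{-\gamma_0K^2\tau/2}$ and
$$
(\p_\tau-\Delta)(\alpha_je^{ijKb})=-e^{ijKb}\big(\Delta\alpha_j+ijK(2\Gamma(b,\alpha_j)+\alpha_j\Delta b)\big).
$$
Hence \eqref{3.1} holds, the last integral being $O(A/K)$. Moreover, $W(0)\in\EE$ by \eqref{2.1}, and $W(\delta)\to0$ uniformly. Since $b$ can be used as a local coordinate near the support of $\chi(b)$,
$$
K^2\int_0^\delta F(W/A)\dd\tau=\frac{F(\chi(b))}{\gamma}\,Q(Kb)+o(1)\wto\bar Q\,\frac{F(\chi(b))}{\gamma}.
$$
By \eqref{3.2} and Lemma~\ref{L:1.3}, $(t,v-\bar QF(\chi(b))/\gamma)\in\aA(t,v)$. Replacing $\chi$ by its multiples, we conclude that $F(\chi(b))/\gamma$ is admissible.

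Given $\rho\in C_c^\infty(\Reg(b))$, approximate $F^{-1}\circ\rho$ uniformly by smooth functions $\chi$ supported in a fixed compact subset of $\Reg(b)$. This gives $\rho(b)/\gamma\in\EE$.

\medskip
{\it Step~4.~Conclusion.} Let $\rho_1\in C_c^\infty(\Reg(b))$ be equal to $1$ on $\supp\rho$, and put $m=\rho_1(b)/\gamma\in\EE$. On the support of $\rho(b)$, we have $m=1/\gamma\ge c>0$. Taking a smooth $\Phi$ with $\Phi(y)=1/y$ for $y\ge c$, we get $\rho(b)\gamma=\rho(b)\Phi(m)\in\EE$.

By Sard's theorem, the critical values of $b$ form a null set. Hence $\nabla b=0$ almost everywhere on its preimage. The derivatives of a smooth function vanish almost everywhere on its zero set, so
\begin{equation}\label{3.3}
\gamma=\Delta b=0\quad\text{almost everywhere on }M\setminus b^{-1}(\Reg(b)).
\end{equation}
Letting $\rho\ge0$ increase to the indicator function of $\Reg(b)$, we obtain $\gamma\in\EE$. Polarisation completes the proof.\qed

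\section{Proof of Proposition~\ref{P:2.2}}\label{S:4}

Condition \eqref{0.2} enters only through the following construction of a thin layer.

\begin{lemma}\label{L:4.1}
Assume \eqref{0.2}, and let $L>0$. There are arbitrarily small $\ell>0$ for which one can find $\kappa,w\in C^\infty(\R)$ such that
\begin{equation}\label{4.1}
w''+\kappa'=V(\kappa)\,w,\qquad |w'|\le|\kappa|,
\end{equation}
$\kappa$ vanishes outside $(-\ell,\ell)$, and $w$ is odd, non-decreasing, and equal to $L$ on $[\ell,\infty)$.
\end{lemma}

\begin{proof}
Take $n\ge1$, a number $r_1\in(0,1/n)$, and a smooth function $m:\R\to[0,n]$ with $m(r)=0$ for $r\le0$ and $m(r)=n$ for $r\ge r_1$. Consider the solution of
\begin{equation}\label{4.2}
w'=m+\sigma,\qquad\sigma'=-V(m+2\sigma)\,w
\end{equation}
such that $(w,\sigma)=(-L,0)$ for $r\le0$. If $r_1$ is small enough, depending on $n$ and~$L$, it exists and satisfies $w<0$ on $[0,r_1]$. As long as $w<0$, we have $\sigma'\ge0$, so $\sigma\ge0$ and $w'\ge m$.

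For $r\ge r_1$, the system has the first integral
$$
\frac{w^2}2+\int_0^\sigma\frac{n+y}{V(n+2y)}\dd y .
$$
By \eqref{0.2}, the second term tends to infinity with $\sigma$. Hence $\sigma$ remains bounded while $w\le0$, and the solution reaches $w=0$ at some point $r_1<\ell\le(1+L)/n$.

Extend $m$ and $\sigma$ beyond $\ell$ by even reflection about $\ell$, and $w$ by odd reflection. Near $\ell$, system \eqref{4.2} is autonomous and invariant under this symmetry. So the extensions are smooth and solve \eqref{4.2} on $\R$.

Put $\kappa=-(m+2\sigma)$. Then $0\le w'\le|\kappa|$ and $(w'+\kappa)'=-\sigma'=V(\kappa)w$. It remains to move the point $\ell$ to the origin.
\end{proof}

{\it Step~1.~Stacking the layers.} Let $b\in\EE$ and $\gamma=|\nabla b|^2\in\EE$, and take $0\le\rho\in C_c^\infty(\Reg(b))$. Choose a finite union of compact intervals $I_0\subset\Reg(b)$ containing $\supp\rho$, and $\chi\in C_c^\infty(\Reg(b))$ equal to $1$ on $I_0$. Define the smooth functions
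$$
a=\chi(b)\,\gamma^{1/(p-1)},\qquad q=\frac{a\,\Delta b}{\gamma}.
$$
By \eqref{2.1}, $a\in\EE$. Our aim is to show that $\rho(b)q\in\EE$.

Fix $t$, $v\in C(M)$, a number $L>2\max\rho$, and a finite union $I\subset I_0$ of disjoint compact intervals. Take $\ell$ and the pair $(\kappa,w)$ from Lemma~\ref{L:4.1}. As $V$ is even, $(-\kappa,-w)$ also satisfies \eqref{4.1}. On each {\it cell} $[8j\ell,8(j+1)\ell]$, $j\in\Z$, that is contained in $I$, place successively
\begin{itemize}
\item a translate of $(-\kappa,-w)|_{[-\ell,\ell]}$;
\item a translate of $(\kappa,w)|_{[-\ell,\ell]}$;
\item the constant pair $(0,L)$ on the remaining half of the cell.
\end{itemize}
Outside the cells, take the constant pair $(0,L)$. From now on, $(\kappa,w)$ denotes the resulting pair. It is smooth and satisfies \eqref{4.1} and $|w|\le L$. On each cell, the mean value of $w$ is $L/2$ and the integral of $|w'|$ is $4L$.

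Below, $\kappa$, $w$, and their derivatives are evaluated at $b$. By Proposition~\ref{P:2.1} and \eqref{2.1}, the functions
$$
k=a\kappa,\qquad\eta=f(k)-f(0)-a\gamma\kappa''-2\Gamma(a,b)\kappa'
$$
belong to $\EE$. Let $u(\tau)=\RR_\tau(t,v+k,\eta)$ and $z=u-k-qw$. By Lemmas~\ref{L:1.3} and~\ref{L:1.5},
\begin{equation}\label{4.3}
(t+\tau,\ qw+z(\tau))\in\aA(t,v)\quad\text{for }\tau>0 .
\end{equation}

\medskip
{\it Step~2.~Estimate of the remainder.} We have
\begin{align*}
\Delta k&=a\gamma\kappa''+2\Gamma(a,b)\kappa'+q\gamma\kappa'+\kappa\Delta a,\\
\Delta(qw)&=q\gamma w''+(q\Delta b+2\Gamma(q,b))w'+w\Delta q .
\end{align*}
Put $\VV=\gamma V(\kappa)\ge0$. By \eqref{4.1}, $q\gamma(\kappa'+w'')=\VV qw$. Therefore
$$
\p_\tau z-\Delta z+\VV z=e,\qquad z(0)=v-qw,
$$
where
\begin{align*}
e={}&\kappa\Delta a+(q\Delta b+2\Gamma(q,b))w'+w\Delta q+h-f(0)\\
&-\big[f(k+qw+z)-f(k)-\VV\,(qw+z)\big].
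\end{align*}

Let $R_0=\|v\|_\infty+L\|q\|_\infty$ and $\e\in(0,1/2)$. Wherever $\kappa\ne0$, we have $a^{p-1}=\gamma$, and $\gamma$ is bounded away from zero. By \eqref{1.3} and \eqref{4.1},
$$
|e|\le\e\VV+C_\e\quad\text{as long as }|z|\le R_0+1,
$$
with $C_\e\ge1$ independent of $\ell$.

Let $Y(\tau)=e^{\tau(\Delta-\VV)}1$, so that $0\le Y\le1$, and let $\delta=\e/C_\e$. The comparison principle gives $|z|\le R_0Y+\e+C_\e\tau$ as long as $|z|\le R_0+1$. By continuity,
\begin{equation}\label{4.4}
|z(\tau)|\le R_0Y(\tau)+2\e<R_0+1\quad\text{for all }\tau\in J_\delta .
\end{equation}
Note that $\delta\le\e$ and that $\delta$ does not depend on $\ell$.

\medskip
{\it Step~3.~Absorption by the layers.} Write $Y=Y(\delta)$. We show that, for fixed~$\e$,
\begin{equation}\label{4.5}
Y\to0\quad\text{in }L^2(b^{-1}(I))\text{ as }\ell\to0 .
\end{equation}
This is the usual effect of densely placed absorbers (cf.~\cite{RT75}).

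By the spectral theorem, $\int_M(|\nabla Y|^2+\VV Y^2)\le C/\delta$. As $|w'|\le|\kappa|\le C(1+\VV)$, the integral $\int_M|w'|Y^2$ is bounded uniformly in $\ell$. The function $1-2\ell|w'|/L$ has zero mean on each cell. On the union of the cells it is therefore the derivative of a function $\Theta$ with $|\Theta|\le8\ell$.

Let $\varphi$ be a smooth function supported in the preimage under $b$ of the interior of $I$. For small $\ell$, integration by parts gives
$$
\int_M\varphi Y^2=\frac{2\ell}L\int_M\varphi\,|w'|\,Y^2-\int_M\Theta(b)\diver\Big(\varphi Y^2\frac{\nabla b}{\gamma}\Big)=O(\ell).
$$
Since $0\le Y\le1$ and $b^{-1}(\p I)$ is a null set, \eqref{4.5} follows.

\medskip
{\it Step~4.~Passage to the limit.} Let $\e\to0$, and let $\ell\to0$ so fast that the norm in \eqref{4.5} tends to zero. On $b^{-1}(I)$, we have $z(\delta)\to0$ in $L^2$ by \eqref{4.4}, and $w(b)\to L/2$ weakly.

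Outside $b^{-1}(I)$, the functions $k$ and $\eta$ vanish, and $u=qw+z$ is uniformly bounded. Pairing the equation for $u$ with a smooth function $\varphi$ supported there, we get $\int_M(u(\delta)-v)\varphi=O(\delta)$. Thus
\begin{equation}\label{4.6}
qw+z(\delta)\wto v+\mathbf 1_I(b)\,(Lq/2-v).
\end{equation}
The left-hand side is bounded by $2R_0+1$, whatever the set $I$.

Now divide $I_0$ into short intervals and keep a suitable portion of each. This gives a sequence of sets $I$ such that $\mathbf 1_I\to2\rho/L$ weakly-$*$ in $L^\infty(\R)$. As $\nabla b\ne0$ on $b^{-1}(I_0)$, we have $\mathbf 1_I(b)\wto2\rho(b)/L$. The weak topology is metrisable on bounded subsets of $L^2$, so we may take a diagonal sequence in \eqref{4.6}. By \eqref{4.3} and Lemma~\ref{L:1.3},
$$
\big(t,\ v+\rho(b)(q-2v/L)\big)\in\aA(t,v).
$$
Letting $L\to\infty$, we obtain $(t,v+\rho(b)q)\in\aA(t,v)$.

The same argument applies to positive multiples of $\rho$. With the stacked pair $(\kappa,w)$ replaced by $(-\kappa,-w)$, it gives the opposite shift. Hence $\rho(b)q\in\EE$.

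Multiplying by $\chi(b)\gamma^{1-1/(p-1)}\in\EE$, we get $\rho(b)\Delta b\in\EE$. Finally, let $\rho$ increase to the indicator function of $\Reg(b)$ and use \eqref{3.3}. This yields $\Delta b\in\EE$.\qed

\section{Proof of Proposition~\ref{P:2.5}}\label{S:5}

{\it Step~1.~Doubling the fibre variables.} Take $x^1\ne x^2$ with $\pi(x^1)=\pi(x^2)$. On disjoint neighbourhoods of these points, choose coordinates $(y,\xi)$ and $(y,\xi')$ with $y=\pi$ and $\xi,\xi'\in\R^{d-r}$. For a function $\varphi$ on $M$, let $\varphi^1(y,\xi)$ and $\varphi^2(y,\xi')$ be its expressions in the two charts. We regard both as functions of $(y,\xi,\xi')$. By Definition~\ref{D:2.4}, $\eta^1=\eta^2$.

Let $X_1,\dots,X_r$ be the Gram--Schmidt orthonormalisation of $\nabla\pi_1,\dots,\nabla\pi_r$. The $y$-components $X_i\pi_j$ of these fields are determined by the matrix $(\Gamma(\pi_i,\pi_j))$. So they depend only on $y$ and are the same in both charts. Complete the $X_i$ to orthonormal frames by fields $Z_\alpha$ in the first chart and $Z'_\alpha$ in the second. The added fields have no $y$-components.

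Let $\hat X_i$ be the field in the variables $(y,\xi,\xi')$ whose $(y,\xi)$-components are those of $X_i$ in the first chart and whose $(y,\xi')$-components are those of $X_i$ in the second. The fields $\hat X_i,Z_\alpha,Z'_\alpha$ form a frame, so the operator
$$
P_0=\sum_i\hat X_i^2+\sum_\alpha Z_\alpha^2+\sum_\alpha(Z_\alpha')^2
$$
is elliptic. The Laplacian differs from the sum of squares of an orthonormal frame by a vector field. Hence, for $j=1,2$,
$$
(\Delta u)^j=P_0u^j+\sum_ic_i^j\,\p_{y_i}u^j+D_ju^j,
$$
where $D_1$ and $D_2$ are smooth vector fields in the directions of $\xi$ and $\xi'$, respectively. Applying this identity to $\pi_i$, we find that $c_i^1-c_i^2=(\Delta\pi_i)^1-(\Delta\pi_i)^2$.

Let $u$ be a solution of \eqref{0.1}, and let $v=u^1-u^2$. Then
\begin{equation}\label{5.1}
\p_tv=Pv+Hu^2-\big(f(u^1)-f(u^2)\big)+h^1-h^2,
\end{equation}
where
$$
P=P_0+\sum_ic_i^1\p_{y_i}+D_1+D_2,\qquad H=\sum_i\big((\Delta\pi_i)^1-(\Delta\pi_i)^2\big)\p_{y_i}.
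$$
The control does not appear in \eqref{5.1}. The vector field $H$ vanishes if the $\Delta\pi_i$ are constant on the fibres.

\medskip
{\it Step~2.~An integral inequality.} Let $O$ be a small coordinate ball centred at the point corresponding to $(x^1,x^2)$. Let $\omega$ be the radial quadratic polynomial equal to $1$ at the centre and to $0$ on $\p O$. For a large number $\Lambda>2\|u_0\|_\infty+2$, set
$$
\Psi=\Lambda\omega^{-2},\qquad z=v-\Psi,\qquad N=\max(|u^1|,|u^2|).
$$
The set $\{z\ge0\}$ is a compact subset of $(0,T]\times O$. On it, $2N\ge v\ge\Psi\ge\Lambda$ and
$$
|P\Psi|+|h^1-h^2|\le C\Lambda\omega^{-4}\le C\Psi^2\le2CvN .
$$
By \eqref{1.4} and \eqref{5.1},
$$
\p_tz\le Pz+Hu^2-\big(cV(N)-CN\big)v\quad\text{on }\{z\ge0\}.
$$

Let $\beta$ be a non-decreasing $C^1$ function vanishing on $(-\infty,0]$, and let $B(z)=\int_0^z\beta$. Integrating by parts with respect to the Lebesgue measure on $O$, we get
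\begin{align*}
\int_O\beta(z)Pz&\le-c\int_O\beta'(z)|\nabla z|^2+C\int_OB(z),\\
\int_O\beta(z)Hu^2&\le C\int_ON\big(\beta'(z)|\nabla z|+\beta(z)\big).
\end{align*}
We now use the Young inequality, the bound $B(z)\le v\beta(z)$, and the fact that $V(N)/N\to\infty$. For $\Lambda$ large enough, this gives
\begin{equation}\label{5.2}
\frac{\textup d}{\textup dt}\int_OB(z)+\int_OB(z)\le\int_O\big(C_1N^2\beta'(z)-V(N)\beta(z)\big).
\end{equation}
The term with $C_1$ is absent if $H=0$. The numbers $\Lambda$ and $C_1$ do not depend on $\beta$, $\eta$, or $T$, and they depend on $h$ only through $\sup|h|$.

\medskip
{\it Step~3.~Choice of $\beta$.} If $H=0$, take $\beta(z)=\max(z,0)^2$. Then the right-hand side of \eqref{5.2} is non-positive.

Assume now that \eqref{0.2} fails. The function $V(y)/y^2$ is monotone for large $y$. It cannot be non-increasing, since \eqref{0.2} would then hold. So it is non-decreasing on some half-line $[N_0,\infty)$, $N_0>0$. For $\sigma>0$, put
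$$
n(\sigma)=\max\big(N_0,V^{-1}(1/\sigma)\big),
$$
where $V^{-1}$ is the inverse of $V$ on $[0,\infty)$. By the Fubini theorem,
$$
\int_0^{1/V(N_0)}n(\sigma)^2\dd\sigma=\frac{N_0^2}{V(N_0)}+\int_{N_0}^\infty\frac{2y}{V(y)}\dd y<\infty .
$$
We may therefore define $\beta$ on $[0,\infty)$ by
$$
z=C_1\int_0^{\beta(z)}n(\sigma)^2\dd\sigma .
$$
For $z>0$, we have $C_1\beta'(z)=n^{-2}$ with $n=n(\beta(z))$. In particular, $\beta'(0^+)=0$, so the extension of $\beta$ by zero is $C^1$.

If $N\le n$, then $C_1N^2\beta'(z)\le1$. If $N>n$, then
$$
C_1N^2\beta'(z)=\frac{N^2}{n^2}\le\frac{V(N)}{V(n)}\le V(N)\beta(z).
$$
Thus the integrand on the right of \eqref{5.2} is at most $1$.

\medskip
{\it Step~4.~Conclusion.} In both cases, since $B(z)=0$ for small $t$, inequality \eqref{5.2} implies that
\begin{equation}\label{5.3}
\int_OB(u^1-u^2-\Psi)\le|O|
\end{equation}
at all times and for every control. By the Fatou lemma, the functions $u\in L^2(M)$ satisfying \eqref{5.3} form a closed set. As $B(z)\to\infty$ when $z\to+\infty$, this set does not contain a function equal to a sufficiently large constant in the first chart and to zero in the second. Its complement is the required open set.\qed

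\section{Examples}\label{S:6}

\begin{proof}[Proof of part b) of the Main Theorem]
{\it Step~1.~The control space.} Take a short smooth arc in $\T^2$ whose curvature $\varkappa(\theta)$ is a strictly monotone function of the arc length $\theta$. Near its midpoint, use the coordinates $(\theta,\varrho)$, where $\varrho$ is the signed distance to the arc. With a suitable orientation, the flat metric is $\textup d\varrho^2+(1+\varrho\varkappa(\theta))^2\textup d\theta^2$. Hence
$$
|\nabla\varrho|=1,\qquad\Delta\varrho=\frac{\varkappa(\theta)}{1+\varrho\varkappa(\theta)} .
$$
It follows that $(\varrho,\Delta\varrho)$ is injective on a small closed disc $D$ centred at the midpoint.

Extend $\varrho$ from a neighbourhood of $D$ to a smooth function on $\T^2$, and choose $\chi\in C^\infty(\T^2)$ whose zero set is exactly $D$. Regard $\varrho$ and $\chi$ as functions of $(x_1,x_2)$ on $\T^d$. Let $\HH$ be spanned by
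$$
1,\ \varrho,\ \chi;\qquad\chi\cos x_j,\ \chi\sin x_j\quad(j=1,2);\qquad\cos x_j,\ \sin x_j\quad(3\le j\le d).
$$

\medskip
{\it Step~2.~The divergent case.} Two distinct points that are not separated by $\HH$ lie in $D\times\T^{d-2}$ and have the same values of $\varrho,x_3,\dots,x_d$. They are then separated by $\Delta\varrho$. By the Stone--Weierstrass theorem, $\LL(\HH)$ is dense in $C(\T^d)$. If \eqref{0.2} holds, Theorem~\ref{T:2.3} gives approximate controllability.

\medskip
{\it Step~3.~The convergent case.} On a small open ball in $D\times\T^{d-2}$, the map $\pi=(\varrho,x_3,\dots,x_d)$ is a submersion with one-dimensional fibres, and $\Gamma(\pi_i,\pi_j)=\delta_{ij}$. The elements of $\HH$ are constant on its fibres, so $\pi$ is a local factorisation. If \eqref{0.2} fails, Proposition~\ref{P:2.5} shows that the equation is not approximately controllable.
\end{proof}

Products and uniform limits of functions that are constant on the fibres of $\pi$ have the same property. This is why the above space is not saturating in the sense of~\cite{Ner21,BDP26a}, for any degree.

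The last example is analytic, and its controls depend on one coordinate only.

\begin{proposition}\label{P:6.1}
Let $d\ge2$ and $\e\ne0$. Endow $\T^d$ with the metric
$$
\textup dx_1^2+e^{2\varphi}\textup dx_2^2+\sum_{j=3}^d\textup dx_j^2,\qquad\varphi=\e\sum_{j=2}^d\sin(jx_1+x_j),
$$
and let $\HH=\lspan\{1,\cos x_1,\sin x_1\}$. For $f$ satisfying {\rm(F)}, Eq.~\eqref{0.1} is approximately controllable by $\HH$-valued control if and only if \eqref{0.2} holds.
\end{proposition}

\begin{proof}
If $a=a(x_1)$, then $\Gamma(a,b)=a'\p_1b$ and $\Delta a=a''+a'\p_1\varphi$. Hence $\GG(\HH)$ consists of the trigonometric polynomials in $x_1$, and it is not dense in $L^2$.

On the other hand,
\begin{align*}
\p_1\varphi&=\cos x_1\,\Delta\sin x_1-\sin x_1\,\Delta\cos x_1,\\
\p_1b&=\cos x_1\,\Gamma(\sin x_1,b)-\sin x_1\,\Gamma(\cos x_1,b).
\end{align*}
So $\LL(\HH)$ contains $\sum_{j=2}^dj\cos(jx_1+x_j)$ and is invariant under $\p_1$. The terms of this sum are eigenfunctions of $\p_1^2$ with distinct eigenvalues. Therefore $\LL(\HH)$ contains $\cos(jx_1+x_j)$ and $\sin(jx_1+x_j)$ for each $j=2,\dots,d$. Together with $\cos x_1$ and $\sin x_1$, these functions generate all trigonometric polynomials. Thus $\LL(\HH)$ is dense in $L^2$, and the result follows from part a) of the Main Theorem.
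\end{proof}

\end{document}
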